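# ON THE CRITICAL STEP SIZE OF THE RELAXED ALTERNATING CQ-ALGORITHM WITH ONE CONDITIONED CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moudafi (2013) and Naraghirad (2014) studied the convex feasibility problem

$$\text{Find } x,\ y \quad\text{such that } f(x)\le 0,\quad g(y)\le 0,\quad Ax=By$$

in real Hilbert spaces. They proved, respectively, weak convergence of the relaxed alternating CQ-algorithm and strong convergence of its Halpern-type version, provided that the scaled step $\gamma\max\{\|A\|^2,\|B\|^2\}$ is less than $1$. We keep their other hypotheses and assume in addition that the norms of the subgradients of $f$ at infeasible points differ by a factor of at most $\kappa$. For both algorithms, we prove that the critical scaled step for this class of problems exceeds $4/3$ for every finite $\kappa$, and that it equals

$$\frac43+\frac{\pi^2+o(1)}{36(\log_2\kappa)^2}\qquad(\kappa\to\infty).$$

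The upper bound comes from an infinite-dimensional example with unbounded iterates. No conditioning is imposed on $g$ in either bound.

*2020 Mathematics Subject Classification*: 47J25, 65K10, 90C25.

*Key words and phrases*: Halpern iterative scheme, Split equality problem, Relaxed CQ-algorithm, Critical step size, Condition number.

## 1. INTRODUCTION

The split feasibility problem of Censor and Elfving [5] asks for a point of one convex set whose image under a linear operator lies in another. Byrne's CQ-algorithm [4] solves it by projecting onto the two sets. Following Fukushima [7], Yang [16] replaced the sets by half-spaces built from subgradients. Moudafi [12] carried this relaxation over to a problem with two unknowns, which is the subject of the present paper.

All Hilbert spaces below are real, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and iterations start at $n=0$. Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, and consider the problem

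$$\text{Find } x\in H_1,\ y\in H_2\quad\text{such that } f(x)\le0,\quad g(y)\le 0,\quad Ax=By. \tag{1.1}$$

Our standing hypothesis is the usual one.

**(H)** The functions $f:H_1\to\mathbb R$ and $g:H_2\to\mathbb R$ are convex and continuous, their subdifferentials are bounded on bounded sets, and the solution set $\Omega$ of (1.1) is nonempty.

Given a step $\gamma>0$, an anchor $(u,w)$, a starting point $(x_0,y_0)$ and numbers $\alpha_n\in[0,1]$, define

$$\begin{cases}u_n=P_{C_n}\big(x_n-\gamma A^*(Ax_n-By_n)\big),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)u_n,\\ w_n=P_{Q_n}\big(y_n+\gamma B^*(Ax_{n+1}-By_n)\big),\\ y_{n+1}=\alpha_nw+(1-\alpha_n)w_n,\end{cases}\tag{1.2}$$

where $\xi_n\in\partial f(x_n)$, $\eta_n\in\partial g(y_n)$ and

$$C_n=\{x:f(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:g(y_n)+\langle\eta_n,y-y_n\rangle\le0\}.$$

The case $\alpha_n\equiv0$ is Moudafi's relaxed alternating CQ-algorithm. Naraghirad [13] added the anchor, in the manner of Halpern [8], under the conditions

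$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=0}^\infty\alpha_n=\infty.\tag{1.3}$$

(Formula (3.1) of [13] has $x_n,y_n$ in the two anchoring steps. The proof there uses $u_n,w_n$, as we do.)

**Theorem 1.1.** ([12, 13]). *Assume (H) and $\gamma\max\{\|A\|^2,\|B\|^2\}<1$. If $\alpha_n\equiv0$, then $(x_n,y_n)$ converges weakly to a point of $\Omega$. If (1.3) holds, then it converges strongly to $P_\Omega(u,w)$.*

Later work, such as [11, 17], removes the need to know $\|A\|$ and $\|B\|$ by modifying the scheme and choosing the steps adaptively. We leave the scheme unchanged and ask how long its constant step can be.

There is a natural candidate. If $A=B=I$ and $\alpha_n\equiv0$, then the sequence $x_0,y_0,x_1,y_1,\dots$ is an inertial projection scheme with inertia $\gamma-1$. The bound $1/3$ of Alvarez and Attouch [1] therefore suggests the value $4/3$. The same constant occurs for the linearized alternating direction method of multipliers [9] and for the Chambolle–Pock method [2].

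However, the energy estimates behind Theorem 1.1 use only that each half-space contains the corresponding constraint set. They do not use that all the $C_n$ come from one convex function. We show that this fact changes the admissible step, by an amount governed by the following quantity.

**Definition 1.1.** Let $\kappa\ge1$. The function $f$ is *$\kappa$-conditioned* if there is $\mu>0$ such that

$$\mu\le\|\xi\|\le\kappa\mu\qquad\text{whenever } f(x)>0 \text{ and } \xi\in\partial f(x).$$

Distance functions of closed convex sets are $1$-conditioned. For $t\ge0$, the function $\|x\|_1-t$ on $\mathbb R^d$ is $\sqrt d$-conditioned. A maximum of finitely many affine functions with nonempty level set is $\kappa$-conditioned for some $\kappa$: its subdifferentials at infeasible points form a finite family of polytopes, none of which contains $0$.

Let $s^*(\kappa)$ be the supremum of the numbers $s$ with the following property. Whenever (H) and (1.3) hold, $f$ is $\kappa$-conditioned and $\gamma\max\{\|A\|^2,\|B\|^2\}\le s$, every sequence (1.2) converges strongly to $P_\Omega(u,w)$.

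**Question 1.1.** How does $s^*(\kappa)$ depend on $\kappa$?

Our main result answers this question asymptotically.

**Theorem 1.2.** *For every $\kappa\ge1$ we have $4/3<s^*(\kappa)\le\sqrt2$. Moreover,*

$$s^*(\kappa)=\frac43+\frac{\pi^2}{36(\log_2\kappa)^2}+O\big((\log\kappa)^{-9/4}\big)\qquad(\kappa\to\infty).\tag{1.4}$$

*The same assertions hold if $s^*(\kappa)$ is defined by weak convergence to a solution with $\alpha_n\equiv0$.*

The mechanism is as follows. Just above $4/3$, the iteration gains energy only while its velocity is nearly constant. During such motion, convexity forces $\|\xi_n\|$ to drop by a factor of almost $2$ at every step. The motion can therefore last for only about $\log_2\kappa$ steps. The correction in (1.4) comes from the first Dirichlet eigenvalue of an interval of that length.

A correction of the same form was found by Brunet and Derrida [3] for travelling fronts with a cutoff. We know of no earlier result in which the admissible step of a relaxed CQ-algorithm is determined by the conditioning of a constraint function.

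## 2. PRELIMINARIES

We need four lemmas. The first is standard.

**Lemma 2.1.** *Let $C$ be a nonempty closed convex subset of a Hilbert space. A point $z\in C$ equals $P_Cx$ if and only if $\langle x-z,v-z\rangle\le0$ for all $v\in C$. If $C=\{v:\langle\xi,v\rangle\le b\}$ and $x\notin C$, then $\langle\xi,P_Cx\rangle=b$, and $x-P_Cx$ is a positive multiple of $\xi$.*

**Lemma 2.2.** *Let $t_n\ge0$ and $\sum t_n=\infty$. If real numbers $L_n$ satisfy $(1+t_n)L_{n+1}\le L_n+\varepsilon t_n$ for all large $n$, then $\limsup L_n\le\varepsilon$.*

*Proof.* We have $(L_{n+1}-\varepsilon)_+\le(L_n-\varepsilon)_+/(1+t_n)$ for large $n$, and $\prod(1+t_n)=\infty$. ∎

The next lemma is the classical sine substitution behind the discrete Wirtinger inequality [6], written for a single step.

**Lemma 2.3.** *Let $N,J$ be positive integers and $\lambda=4\sin^2\frac{\pi}{4(N+J+1)}$. There are numbers $c_0,\dots,c_{2N+2}\in[-2/J,2/J]$ such that all vectors $a,b$ of a Hilbert space satisfy*

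$$\|b-a\|^2\ge(\lambda-c_i)\|a\|^2+c_{i+1}\|b\|^2\qquad(0\le i\le2N+1).$$

*Proof.* Put $\theta=\pi/(2(N+J+1))$, $v_i=\sin((i+J)\theta)$ and $c_i=1-v_{i-1}/v_i$. For $0\le i\le2N+2$ we have $v_i\ge\sin J\theta\ge2J\theta/\pi$, so $|c_i|\le\theta/v_i\le2/J$.

With $t=v_{i+1}/v_i$, Young's inequality gives

$$\|b-a\|^2\ge(1-t)\|a\|^2+(1-1/t)\|b\|^2.$$

Here $1-1/t=c_{i+1}$. Also $1-t=\lambda-c_i$, because $v_{i+1}+v_{i-1}=(2-\lambda)v_i$. ∎

**Lemma 2.4.** *Let $K(t)=1/\cosh t$ and $\phi(t)=K(t)\tanh t$. There is a smooth curve $\Gamma:\mathbb R\to L^2(0,\infty)$ with the following properties.*

(i) $\|\Gamma(t)\|=\|\Gamma'(t)\|=1$, $\ \|\Gamma''(t)\|=\sqrt5$ *and* $\langle\Gamma'(t),\Gamma(t')\rangle=\phi(t'-t)$.

(ii) *For $0\le i,j\le2$ and $|v|,|v'|\le1$, the number $|\langle\Gamma^{(i)}(t+v),\Gamma^{(j)}(t'+v')\rangle|$ is at most an absolute constant times $K(t-t')$.*

*Proof.* Let $\Gamma(t)$ be the function $x\mapsto\sqrt2\,e^t\exp(-e^{2t}x)$. Integration gives $\langle\Gamma(t),\Gamma(t')\rangle=K(t-t')$, and hence

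$$\langle\Gamma^{(i)}(t),\Gamma^{(j)}(t')\rangle=(-1)^jK^{(i+j)}(t-t').$$

Part (i) follows from $K'=-\phi$ and $K(t)=1-t^2/2+5t^4/24+\cdots$. Part (ii) holds because each derivative of $K$ is $K$ times a polynomial in $\tanh$, and $|(\log K)'|\le1$. ∎

## 3. CONVERGENCE THEOREMS FOR STEPS LARGER THAN 4/3

The following theorem supplies the lower bounds in Theorem 1.2.

**Theorem 3.1.** *Assume (H), and let $f$ be $\kappa$-conditioned. Fix $\delta\in(0,1/100]$ and put*

$$N=1+\Big\lfloor\frac{\log\kappa}{\log(2-30\delta)}\Big\rfloor,\quad J=\lceil4\delta^{-3}\rceil,\quad\lambda=4\sin^2\frac{\pi}{4(N+J+1)},\quad s=\frac43+\frac{(1-\delta)\lambda}{9}.$$

*Let $(x_n,y_n)$ be generated by (1.2) with $\gamma\max\{\|A\|^2,\|B\|^2\}\le s$.*

(i) *If (1.3) holds, then $(x_n,y_n)$ converges strongly to $P_\Omega(u,w)$.*

(ii) *If $\alpha_n\equiv0$, then $(x_n,y_n)$ converges weakly to a point of $\Omega$.*

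*Proof.* Replacing $A,B$ by $\sqrt\gamma A,\sqrt\gamma B$, we may assume that $\gamma=1$ and $\|A\|^2,\|B\|^2\le s$. Note that $4/3<s<1.35$. Write

$$z_{2n}=Ax_n,\qquad z_{2n+1}=By_n,\qquad\rho_k=z_{k+1}-z_k,$$

$$d_n=x_{n+1}-x_n,\quad e_n=y_{n+1}-y_n,\quad p_n=x_{n+1}-u_n,\quad q_n=y_{n+1}-w_n.$$

Thus $Ad_n=\rho_{2n}+\rho_{2n+1}$ and $Be_n=\rho_{2n+1}+\rho_{2n+2}$. The vectors removed by the two projections in (1.2) are

$$\nu_n=A^*\rho_{2n}-d_n+p_n,\qquad\nu_n'=B^*\rho_{2n+1}-e_n+q_n.$$

We also use the nonnegative numbers

$$\sigma_n=\|d_n\|^2-\tfrac1s\|Ad_n\|^2,\qquad\tau_n=\|e_n\|^2-\tfrac1s\|Be_n\|^2,$$

$$D_n=\|\rho_{2n+1}-\rho_{2n}\|^2+\|\rho_{2n+2}-\rho_{2n+1}\|^2,\qquad S_n=\|\rho_{2n}\|^2+\|\rho_{2n+1}\|^2.$$

Call the index $n$ *regular* if

$$D_n+\sigma_n+\|p_n\|^2<\delta^2\|\rho_{2n+2}\|^2.\tag{3.1}$$

**Step 1.** *There are at most $N$ consecutive regular indices.*

Let $n$ be regular and put $r=\|\rho_{2n+2}\|>0$. Then

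$$\|Ad_n-2\rho_{2n}\|\le\delta r,\qquad\|Ad_n-2\rho_{2n+2}\|\le3\delta r.$$

In particular, $\|d_n\|\ge(2-3\delta)r/\sqrt s\ge r$. The operator $T=I-A^*A/s$ satisfies $0\le T\le I$, so $\|Td_n\|^2\le\langle Td_n,d_n\rangle=\sigma_n$. Since $\|A\|/s\le1$, it follows that

$$\big\|d_n-\tfrac2sA^*\rho_{2n}\big\|\le2\delta\|d_n\|,\qquad\big\|d_n-\tfrac2sA^*\rho_{2n+2}\big\|\le4\delta\|d_n\|.\tag{3.2}$$

The first inequality and $\|p_n\|\le\delta\|d_n\|$ give

$$\big\|\nu_n+(1-\tfrac s2)d_n\big\|\le(s+1)\delta\|d_n\|\le8\delta(1-\tfrac s2)\|d_n\|.$$

Hence $\nu_n\ne0$, and the cosine of the angle between $\nu_n$ and $-d_n$ is at least $\sqrt{1-64\delta^2}\ge1-\delta$.

By Lemma 2.1, $\xi_n$ is a positive multiple of $\nu_n$, and $f(x_n)=\langle\xi_n,x_n-u_n\rangle=\langle\xi_n,p_n-d_n\rangle$. Therefore

$$-\langle\xi_n,d_n\rangle\ge(1-\delta)\|\xi_n\|\|d_n\|,\qquad1-2\delta\le\frac{f(x_n)}{\|\xi_n\|\|d_n\|}\le1+\delta.\tag{3.3}$$

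In particular, $f(x_n)>0$.

Suppose that $n+1$ is also regular. By (3.2), $\|d_n-d_{n+1}\|\le4\delta\|d_n\|+2\delta\|d_{n+1}\|$, which implies $\|d_n-d_{n+1}\|\le7\delta\|d_{n+1}\|$. The subgradient inequality at $x_{n+1}$ and (3.3) give

$$f(x_n)\ge f(x_{n+1})-\langle\xi_{n+1},d_n\rangle\ge(2-10\delta)\|\xi_{n+1}\|\|d_{n+1}\|.$$

On the other hand, (3.3) gives $f(x_n)\le(1+9\delta)\|\xi_n\|\|d_{n+1}\|$. Consequently,

$$\|\xi_n\|\ge(2-30\delta)\|\xi_{n+1}\|.\tag{3.4}$$

If $l$ consecutive indices are regular, then Definition 1.1 yields $(2-30\delta)^{l-1}\le\kappa$. Thus $l\le N$.

**Step 2.** *There are numbers $b_n\in[-2/J,2/J]$ such that*

$$b_{n+1}\|\rho_{2n+2}\|^2\le b_n\|\rho_{2n}\|^2-\lambda S_n+(1+\delta)D_n+\delta(\sigma_n+\|p_n\|^2).\tag{3.5}$$

Put $j_0=0$. Let $j_{n+1}=j_n+1$ if $n$ is regular, and $j_{n+1}=0$ otherwise. By Step 1, $j_n\le N$, so we may define $b_n=c_{2j_n}$ with the numbers of Lemma 2.3. Two applications of that lemma give

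$$c_{2j_n+2}\|\rho_{2n+2}\|^2\le b_n\|\rho_{2n}\|^2-\lambda S_n+D_n.$$

If $n$ is regular, then $b_{n+1}=c_{2j_n+2}$, and (3.5) follows. Otherwise (3.1) fails, and (3.5) follows from

$$(b_{n+1}-c_{2j_n+2})\|\rho_{2n+2}\|^2\le\frac4{J\delta^2}(D_n+\sigma_n+\|p_n\|^2)\le\delta(D_n+\sigma_n+\|p_n\|^2).$$

**Step 3.** *A Lyapunov inequality.*

Move the origin of $H_1\times H_2$ to any point of $\Omega$. This preserves the form of (1.2) and changes none of the quantities introduced above except $z_k$. Since $0\in C_n$, Lemma 2.1 gives $\langle\nu_n,x_{n+1}-p_n\rangle\ge0$. Equivalently,

$$\|x_{n+1}\|^2\le\|x_n\|^2-\|d_n\|^2+2\langle\rho_{2n},z_{2n+2}\rangle+2\langle p_n,x_{n+1}-\nu_n\rangle.$$

In the same way,

$$\|y_{n+1}\|^2\le\|y_n\|^2-\|e_n\|^2+2\langle\rho_{2n+1},z_{2n+3}\rangle+2\langle q_n,y_{n+1}-\nu'_n\rangle.$$

We add these inequalities and use the identities

$$2\langle\rho_k,z_{k+2}\rangle=\|z_{k+1}\|^2-\|z_k\|^2+\|\rho_k+\rho_{k+1}\|^2-\|\rho_{k+1}\|^2,$$

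$$\|Ad_n\|^2+\|Be_n\|^2=2\|\rho_{2n}\|^2+4\|\rho_{2n+1}\|^2+2\|\rho_{2n+2}\|^2-D_n.$$

Let $E(x,y)=\|x\|^2+\|y\|^2-\|Ax\|^2$ be the quadratic form used in [12, 13]. Put

$$Z_n=(x_n,y_n),\qquad\beta=1-1/s,\qquad V_n=E(Z_n)+(1-2\beta)\|\rho_{2n}\|^2.$$

The result is

$$V_{n+1}\le V_n-\sigma_n-\tau_n-\beta D_n+(4\beta-1)S_n+2\Pi_n,\tag{3.6}$$

where $\Pi_n=\langle p_n,x_{n+1}-\nu_n\rangle+\langle q_n,y_{n+1}-\nu_n'\rangle$.

The coefficient $4\beta-1$ is positive because $s>4/3$. We compensate for it with Step 2. The number $\omega=(1-\delta)/4$ satisfies

$$\omega\delta<1,\qquad\omega(1+\delta)<\tfrac14<\beta,\qquad4\beta-1=\frac{(1-\delta)\lambda}{3s}<\omega\lambda.$$

Put $L_n=V_n+\omega b_n\|\rho_{2n}\|^2$ and $R_n=\sigma_n+\tau_n+D_n+S_n$. Adding $\omega$ times (3.5) to (3.6), we obtain $c>0$ such that

$$L_{n+1}\le L_n-2cR_n+2\Pi_n+\|p_n\|^2.$$

Each of $\|d_n\|^2$, $\|e_n\|^2$, $\|\rho_{2n}\|^2$ and $\|\rho_{2n+1}\|^2$ is at most $8R_n$. Young's inequality, applied to $\langle p_n,\nu_n\rangle$ and $\langle q_n,\nu_n'\rangle$, therefore gives a constant $M$ with

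$$L_{n+1}\le L_n-cR_n+2\langle(p_n,q_n),Z_{n+1}\rangle+M\|(p_n,q_n)\|^2.\tag{3.7}$$

The form $E$ need not be positive, but

$$E(x,y)+0.47\|By-Ax\|^2\ge0.01\|(x,y)\|^2.\tag{3.8}$$

Indeed, $0.99\|(x,y)\|^2\ge0.73(\|Ax\|^2+\|By\|^2)$, and the Cauchy–Schwarz inequality gives

$$0.73\|By\|^2+0.47\|By-Ax\|^2\ge\frac{0.73\cdot0.47}{1.2}\|Ax\|^2\ge0.27\|Ax\|^2.$$

Since $0.47\le1-2\beta+\omega b_n\le0.51$, we conclude that

$$0.01\|Z_n\|^2\le L_n\le3\|Z_n\|^2.\tag{3.9}$$

**Step 4.** *If $(Z_n)$ is bounded, $\alpha_n\to0$ and $R_{n_i}\to0$, then all weak cluster points of $(Z_{n_i})$ and of $(Z_{n_i+1})$ lie in $\Omega$.*

Along the indices $n_i$, the vectors $d_n,e_n,p_n,q_n$ and $By_n-Ax_n$ tend to $0$. Since $u_n\in C_n$, we have $f(x_n)\le\|\xi_n\|\|p_n-d_n\|$. By (H), the right side tends to $0$ along these indices. The same argument applies to $g$. The claim follows from the weak lower semicontinuity of $f$ and $g$ and the weak continuity of $A$ and $B$.

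**Step 5.** *Proof of (i).*

Take $P_\Omega(u,w)$ as the origin and write $a=(u,w)$. Then $\langle a,z\rangle\le0$ for all $z\in\Omega$. For large $n$, put $t_n=\alpha_n/(1-\alpha_n)$, so that $(p_n,q_n)=t_n(a-Z_{n+1})$. Once $2Mt_n\le1$, inequality (3.7) gives

$$L_{n+1}+t_n\|Z_{n+1}\|^2\le L_n-cR_n+2t_n\langle a,Z_{n+1}\rangle+2Mt_n^2\|a\|^2.\tag{3.10}$$

Using $2\langle a,Z_{n+1}\rangle\le\frac12\|Z_{n+1}\|^2+2\|a\|^2$ and (3.9), we obtain

$$(1+t_n/6)L_{n+1}\le L_n+3\|a\|^2t_n.$$

By Lemma 2.2 and (3.9), $(Z_n)$ is bounded.

Fix $\varepsilon>0$. There is an integer $m$ such that

$$2\langle a,Z_{n+1}\rangle\le\varepsilon+mR_n\qquad(n\ge m).$$

Otherwise some subsequence would satisfy $R_{n_i}\to0$ and $2\langle a,Z_{n_i+1}\rangle>\varepsilon$, contrary to Step 4.

Since $t_n\to0$, (3.10) now gives $(1+t_n/3)L_{n+1}\le L_n+2\varepsilon t_n$ for large $n$. Hence $\limsup L_n\le6\varepsilon$. As $\varepsilon$ is arbitrary, $Z_n\to0$.

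**Step 6.** *Proof of (ii).*

Here $p_n=q_n=0$. By (3.7) and (3.9), $(Z_n)$ is bounded, $(L_n)$ converges and $R_n\to0$. The origin was an arbitrary solution, so $E(Z_n-z)$ converges for every $z\in\Omega$.

We finish with Opial's argument [14]. Let $z'$ and $z''$ be weak cluster points of $(Z_n)$. They lie in $\Omega$ by Step 4. The continuous affine function $Z\mapsto E(Z-z')-E(Z-z'')$ converges along $(Z_n)$, so it takes the same value at $z'$ and $z''$. This gives $E(z'-z'')=0$, and then (3.8) gives $z'=z''$. ∎

**Remark 3.1.**

(1) Conditioning is used only at the end of Step 1. Suppose that $f$ is a maximum of $m$ affine functions and that $\xi_n$ is always one of their gradients. Then (3.4) shows that the theorem also holds with $N=m$, however the inequalities are scaled.

(2) The constants have not been optimized, and the explicit margin $s-4/3$ is numerically very small. The next section shows that its asymptotic size is correct.

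## 4. DIVERGENCE THEOREMS AND THE CRITICAL STEP SIZE

We begin with a planar example that applies to every $\kappa$.

**Example 4.1.** Let $H_1=H_2=H_3=\mathbb R^2$, identified with $\mathbb C$. Take $A=B=I$, $u=w=0$ and $f=g=|\cdot|$, which is $1$-conditioned. Let $\sqrt2<\gamma\le2$, $0\le\alpha_n\le1-\sqrt2/\gamma$ and $\alpha_n\to0$. Start from $x_0=1$ and $y_0=e^{i\pi/4}$, and write $z_{2n}=x_n$, $z_{2n+1}=y_n$.

We claim that $z_k=r_ke^{ik\pi/4}$ with $r_k$ nondecreasing. The half-plane built at $z_k$ is $\{z:\langle z,z_k\rangle\le0\}$. Inductively, the point $(1-\gamma)z_k+\gamma z_{k+1}$ has the positive component $\gamma r_{k+1}/\sqrt2-(\gamma-1)r_k$ along $z_k$. The projection removes this component, so

$$r_{k+2}=(1-\alpha_{\lfloor k/2\rfloor})\frac{\gamma}{\sqrt2}\,r_{k+1}.$$

This proves the claim and shows that $r_k\to\infty$.

For large $\kappa$ we prescribe the iterates first and construct $f$ and $g$ afterwards. Moving iterates along a curve on the unit sphere of a Hilbert space is an idea of Hundal's example [10]. Recovering a convex function as a supremum of prescribed affine functions is the usual convex interpolation; see [15]. The particular feature of our construction is its speed profile. Sine arches of about $N$ steps, which gain energy, alternate with long slow stretches, during which the norm of the subgradient of $f$ is restored at almost no cost.

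**Theorem 4.1.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ be an integer, and suppose that*

$$\frac43+\frac{\pi^2}{36N^2}+N^{-5/2}\le\gamma\le\frac75,\qquad0\le\alpha_n\le N^{-36},\qquad\alpha_n\to0.$$

*Then there are a separable Hilbert space $H$, Lipschitz convex functions $f,g:H\to\mathbb R$ and a starting point such that, with $A=B=I$ and $u=w=0$:*

(i) *$f$ is $2^NN^{30}$-conditioned, and $\Omega=\{(0,0)\}$;*

(ii) *the subgradients $\xi_n,\eta_n$ in (1.2) are unique, and $\|x_n\|\to\infty$.*

*Proof.* All implied constants in this proof are absolute, and $N$ is taken sufficiently large. Put $\varepsilon=\gamma-4/3$ and $\vartheta=\gamma-1\in[1/3,2/5]$. Let $H=L^2(0,\infty)\oplus\ell^2$, let $(b_n)$ be the standard basis of $\ell^2$, and let $\Gamma$ be the curve of Lemma 2.4.

**Step 1.** *The speeds.*

Put $M=N^{14}$ and $\mathcal I=\{2,\dots,2N-2\}+2M\mathbb Z$. Define a sequence $(\psi_k)_{k\in\mathbb Z}$ of period $2M$ by

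$$\psi_k=N^{-4}\sin\frac{\pi k}{2N}\quad(2\le k\le2N-2),$$

$$\psi_k=\max\big\{N^{-12},\,(2/3)^{\operatorname{dist}(k,\mathcal I)}\psi_2\big\}\quad(k\notin\mathcal I).$$

The arch is symmetric, and $(\sin t)/t$ decreases on $(0,\pi)$. Hence

$$N^{-12}\le\psi_k\le N^{-4},\qquad\tfrac23\le\psi_{k+1}/\psi_k\le\tfrac32.\tag{4.1}$$

Call $n$ *active* if $n\in\{1,\dots,N-2\}+M\mathbb Z$. Set

$$h_{2n}=\psi_{2n},\qquad h_{2n+1}=\begin{cases}\psi_{2n+1}&\text{if } n\text{ is active},\\ \vartheta\psi_{2n}&\text{otherwise},\end{cases}\qquad F_k=h_{k+1}-\vartheta h_k.$$

Then $\frac29\psi_k\le h_k\le\psi_k$ for all $k$, and $h_k=\psi_k$ on $\mathcal I$. Moreover,

$$F_{2n}=0\ \text{ for inactive }n,\qquad F_k\ge\psi_k/4\ \text{ for all other }k.\tag{4.2}$$

In the rest of this step, sums run over one period. We have $\sum_{k\notin\mathcal I}\psi_k^2=O(N^{-10})$. Summation over the sine arch therefore gives

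$$\sum h_k^2=N^{-7}+O(N^{-10}),\qquad\sum(h_{k+1}-h_k)^2\le\frac{\pi^2}4N^{-9}+O(N^{-10}).$$

Define

$$G_k=\vartheta(h_k+h_{k+1})^2-\gamma h_{k+1}^2,\qquad m_k=\begin{cases}0&\text{for even }k,\\N^{-3}\psi_k^2&\text{for odd }k.\end{cases}$$

By periodicity, $\sum G_k=3\varepsilon\sum h_k^2-(\frac13+\varepsilon)\sum(h_{k+1}-h_k)^2$. The lower bound on $\gamma$ now gives

$$\sum(G_k-m_k)\ge N^{-7}\Big(3\varepsilon\big(1-O(N^{-2})\big)-\frac{\pi^2}{12N^2}-O(N^{-3})\Big)>0.\tag{4.3}$$

**Step 2.** *The orbit.*

The periodic sequence given by $a_{k+1}=\sum_{j\ge0}\vartheta^j(G_{k-j}-m_{k-j})$ satisfies

$$a_{k+1}=\vartheta a_k+G_k-m_k.\tag{4.4}$$

Since $\vartheta(3/2)^2\le0.9$, (4.1) gives $a_k=O(\psi_k^2)$. By (4.3) and (4.4), the sum of the $a_k$ over a period is positive. Put $t_0=0$, $r_0=1$ and

$$t_{n+1}=t_n+h_{2n}+h_{2n+1},\qquad r_{n+1}=r_n\exp\frac{a_{2n}+a_{2n+1}}2.$$

Then $r_{n+M}=qr_n$ for some $q>1$. Define $X_n,Y_n\in H$ by

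$$X_n=r_n\big(\Gamma(t_n)+N^{-24}b_n\big),\qquad(1-\gamma)X_n+\gamma Y_n=X_{n+1}-r_nF_{2n}\Gamma'(t_{n+1}).\tag{4.5}$$

Write $z_{2n}=X_n$, $z_{2n+1}=Y_n$ and

$$\nu_k=(1-\gamma)z_k+\gamma z_{k+1}-z_{k+2}=\vartheta(z_{k+1}-z_k)-(z_{k+2}-z_{k+1}).$$

By (4.5), $\nu_{2n}=-r_nF_{2n}\Gamma'(t_{n+1})$, which is orthogonal to $X_{n+1}$.

Taylor's formula and $N^{-24}\le\psi_{2n}^2$ give

$$X_{n+1}-X_n=r_n\big((h_{2n}+h_{2n+1})\Gamma'(t_n)+O(\psi_{2n}^2)\big).$$

Since $h_{2n}+h_{2n+1}-F_{2n}=\gamma h_{2n}$, it follows from (4.5) and (4.1) that

$$z_{k+1}-z_k=r_n\big(h_k\Gamma'(t_n)+O(\psi_k^2)\big)\qquad(2n\le k\le2n+2).\tag{4.6}$$

We record the form of the error term, using the integral remainder in Taylor's formula. Its $L^2$-component is a sum of integrals of $\Gamma$, $\Gamma'$ and $\Gamma''$ over $[t_n,t_{n+2}]$, against signed measures of total variation $O(\psi_k^2)$. Its $\ell^2$-component lies in the span of $b_n,b_{n+1},b_{n+2}$.

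**Step 3.** *The vectors $\zeta_n=\nu_{2n+1}-\gamma\alpha_nX_{n+1}$ satisfy*

$$0<\langle\zeta_n,Y_{n+1}\rangle<\langle\zeta_n,Y_n\rangle,\qquad\langle\zeta_n,Y_m\rangle\le\langle\zeta_n,Y_{n+1}\rangle\quad(m>n).\tag{4.7}$$

Define $\delta_k$ by $\|z_{k+1}\|^2=\|z_k\|^2\exp(a_k+\delta_k)$. Since $\Gamma(t_n)\perp\Gamma'(t_n)$, (4.6) gives $a_k+\delta_k=O(\psi_k^2)$. The definition of $r_n$ gives $\delta_{2n}+\delta_{2n+1}=0$.

We insert (4.6) and (4.4) into the identity

$$\begin{aligned}2\langle\nu_k,z_{k+2}\rangle={}&\vartheta\big(\|z_{k+1}\|^2-\|z_k\|^2\big)-\big(\|z_{k+2}\|^2-\|z_{k+1}\|^2\big)\\&+\vartheta\|z_{k+2}-z_k\|^2-\gamma\|z_{k+2}-z_{k+1}\|^2.\end{aligned}$$

For $k\in\{2n,2n+1\}$ this yields

$$2\langle\nu_k,z_{k+2}\rangle=r_n^2\big(m_k+\vartheta\delta_k-\delta_{k+1}+O(\psi_k^3)\big).$$

For $k=2n$, both the left side and $m_k$ vanish. Together with $\delta_{2n+1}=-\delta_{2n}$, this shows that $\delta_k=O(\psi_k^3)$ for all $k$. Now take $k=2n+1$. Since $\alpha_n\le\psi_k^3$, we obtain

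$$2\langle\zeta_n,Y_{n+1}\rangle=r_n^2\psi_k^2\big(N^{-3}+O(N^{-4})\big)>0.$$

This is the first inequality in (4.7).

Next, (4.6) gives

$$\zeta_n=-r_n\big(F_{2n+1}\Gamma'(t_n)+O(\psi_{2n}^2)\big),\tag{4.8}$$

with an error term of the form recorded in Step 2. By (4.2), the unit vector along $\zeta_n$ is $-\Gamma'(t_n)+O(N^{-4})$. By (4.6), the unit vector along $Y_{j+1}-Y_j$ is $\Gamma'(t_j)+O(N^{-4})$.

If $0\le t_j-t_n\le1/4$, then $\|\Gamma'(t_j)-\Gamma'(t_n)\|\le\sqrt5/4$, so $\langle\zeta_n,Y_{j+1}-Y_j\rangle<0$. The case $j=n$ is the second inequality in (4.7). Summation over $n<j<m$ proves the third inequality when $t_m-t_n\le1/4$.

Suppose finally that $t_m-t_n>1/4$. Then $m>n+2$, so the $\ell^2$-components of $\zeta_n$ and $Y_m$ are orthogonal. The $L^2$-component of $Y_m/r_m-\Gamma(t_m)$ is a sum of integrals of $\Gamma,\Gamma',\Gamma''$ over $[t_m,t_{m+2}]$, against measures of total variation $O(N^{-4})$. Lemma 2.4, (4.2) and (4.8) therefore give

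$$\langle\zeta_n,Y_m\rangle=-r_nr_mF_{2n+1}K(t_m-t_n)\big(\tanh(t_m-t_n)+O(N^{-4})\big)<0.$$

In view of the first inequality, this completes the proof of (4.7).

**Step 4.** *The function $f$.*

Put $T_n=t_{n+1}-t_n$. On the active indices, define $M$-periodic weights by

$$c_{N-2}=1,\qquad c_n=c_{n+1}(1+T_{n+1}/T_n)\quad(1\le n\le N-3).$$

In this range $T_{n+1}/T_n\le1+1/n$, again because $(\sin t)/t$ decreases. Hence

$$1\le c_n\le\prod_{j=1}^{N-3}(2+1/j)\le2^NN.$$

Since $c_mT_m=c_{m+1}T_m+c_{m+1}T_{m+1}$, backward induction on $m$ gives

$$c_mT_m\ge c_n(t_{n+1}-t_m)\qquad(1\le m\le n\le N-2).\tag{4.9}$$

Define

$$\xi_n=\begin{cases}-c_n\Gamma'(t_{n+1})&\text{if }n\text{ is active},\\2^NN^{25}b_n&\text{otherwise},\end{cases}\qquad f(x)=\max\Big\{N^{-5}\|x\|,\ \sup_{n\ge0}\langle\xi_n,x\rangle\Big\}.$$

The function $f$ is sublinear and $2^NN^{25}$-Lipschitz, and it is positive except at $0$. If $x\ne0$ and $\xi\in\partial f(x)$, then $\langle\xi,x\rangle\ge f(x)\ge N^{-5}\|x\|$, so $\|\xi\|\ge N^{-5}$. Thus $f$ is $2^NN^{30}$-conditioned.

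We claim that, at $X_m$, the term $\langle\xi_m,X_m\rangle$ strictly exceeds the supremum of all the other terms defining $f$. An inactive $n\ne m$ contributes $0$. An active $n$ contributes

$$\langle\xi_n,X_m\rangle=r_mc_n\phi(t_{n+1}-t_m).$$

**Case 1.** The index $m$ is inactive. Then $\langle\xi_m,X_m\rangle=2^NNr_m$. Since $\phi\le1/2$, every other term is at most half of this.

**Case 2.** The index $m$ is active. Then $T_m\ge2\psi_2\ge4N^{-5}$, so

$$\langle\xi_m,X_m\rangle=r_mc_m\phi(T_m)\ge2N^{-5}r_m>N^{-5}\|X_m\|.$$

An active $n<m$ contributes a nonpositive term. The finitely many active $n>m$ in the same period contribute strictly smaller terms, by (4.9) and because $\phi(t)/t$ strictly decreases for $t>0$. For an active $n$ in a later period, $t_{n+1}-t_m\ge(M-N)N^{-12}\ge N^2/2$. Its term is therefore at most $2^{N+1}Ne^{-N^2/2}r_m\le N^{-5}r_m$.

This proves the claim. The terms defining $f$ are positively homogeneous and uniformly Lipschitz. Hence $f=\langle\xi_m,\cdot\rangle$ near every positive multiple of $X_m$.

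**Step 5.** *The function $g$ and the iteration.*

Put $\Lambda_n=\prod_{j<n}(1-\alpha_j)$ and

$$x_n=\Lambda_nX_n,\quad y_n=\Lambda_nY_n,\quad u_n=\Lambda_nX_{n+1},\quad w_n=\Lambda_nY_{n+1}.$$

Let $g_n(y)=\mu_n\langle\zeta_n,y-w_n\rangle$, with $\mu_n>0$ to be chosen. By (4.7), $g_n(0)<0<g_n(y_n)$. For $m>n$, the point $y_m$ lies on the segment from $0$ to $\Lambda_nY_m$, so (4.7) also gives $g_n(y_m)\le0$.

Choose the $\mu_n$ successively, so small that $\mu_n\|\zeta_n\|\le1$ and $g_n(y_j)\le\frac12g_j(y_j)$ for all $j<n$. Then $g=\sup_ng_n$ is finite, convex and $1$-Lipschitz. It satisfies $g(0)\le0$, and it coincides with $g_n$ near $y_n$. In particular, $\Omega=\{(0,0)\}$, which completes the proof of (i).

The subgradients of $f$ at $x_n$ and of $g$ at $y_n$ are unique, and they give

$$C_n=\{x:\langle\xi_n,x\rangle\le0\},\qquad Q_n=\{y:\langle\zeta_n,y-w_n\rangle\le0\}.$$

By construction, $x_{n+1}=(1-\alpha_n)u_n$, $y_{n+1}=(1-\alpha_n)w_n$ and

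$$x_n-\gamma(x_n-y_n)=u_n+\Lambda_n\nu_{2n},\qquad y_n+\gamma(x_{n+1}-y_n)=w_n+\Lambda_n\zeta_n.$$

We have $\langle\xi_n,u_n\rangle=0$, and $\nu_{2n}$ is a nonnegative multiple of $\xi_n$ by (4.2). By Lemma 2.1, the two projections in (1.2) are therefore $u_n$ and $w_n$. So $(x_n,y_n)$ is the sequence generated by (1.2).

Finally, $\alpha_n\to0$ implies $\Lambda_n^{1/n}\to1$, while $r_{n+M}=qr_n$ with $q>1$. Thus $\|x_n\|\ge\Lambda_nr_n\to\infty$. ∎

*Proof of Theorem 1.2.* Theorem 3.1 gives $s^*(\kappa)>4/3$, and Example 4.1 gives $s^*(\kappa)\le\sqrt2$.

Let $\ell=\log_2\kappa$ be large. In Theorem 3.1 take $\delta=\ell^{-1/4}$. Then $N+J+1=\ell\,(1+O(\ell^{-1/4}))$, so

$$s^*(\kappa)\ge\frac43+\frac{\pi^2}{36\ell^2}-O(\ell^{-9/4}).$$

In Theorem 4.1 take the largest $N$ with $2^NN^{30}\le\kappa$, and let $\alpha_n=1/(n+N^{36})$. Then $N=\ell-O(\log\ell)$, so

$$s^*(\kappa)\le\frac43+\frac{\pi^2}{36N^2}+N^{-5/2}=\frac43+\frac{\pi^2}{36\ell^2}+O(\ell^{-5/2}).$$

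This proves (1.4). For Moudafi's algorithm, use Theorem 3.1(ii), and take $\alpha_n\equiv0$ in Example 4.1 and Theorem 4.1. The iterates there are unbounded, so they do not converge weakly. ∎

## CONCLUDING REMARKS

When $f$ is $\kappa$-conditioned, the bound $1$ in Theorem 1.1 can be raised past $4/3$, and (1.4) gives the exact leading term of the excess. The matching example is infinite-dimensional, and it places no bound on the conditioning of $g$. Theorem 3.1 still applies when both functions are conditioned or the dimension is finite, but we have not shown that it is sharp there. This leaves the following question.

Does the critical step still exceed $4/3$ by a quantity of order $(\log\kappa)^{-2}$ if both $f$ and $g$ are required to be $\kappa$-conditioned, or if the spaces have a fixed finite dimension?
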